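# Counterfactual Explanation of Shapley Value: Exact Complexity and Two Sharp Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data owner $A$ has a higher Shapley value than an owner $B$, a counterfactual explanation is a smallest set of entries whose transfer from $A$ to $B$ reverses the order. Si and Pei proved that finding one is NP-hard. We show that the problem is $\mathrm{NP}^{\mathrm{PP}}$-complete, and we determine how its complexity falls as the explanation is allowed to grow. Let $n=|A|$. Every constant approximation factor below $2$ is still $\mathrm{NP}^{\mathrm{PP}}$-hard. At factor $2$ the problem becomes polynomial-time equivalent to PP, that is, to computing Shapley values. It stays so until factor $\lfloor n/2\rfloor+1$, where it becomes equivalent to NP under randomized reductions. It remains NP-hard for every factor below the trivial factor $n$. For submodular utilities the exact problem is again $\mathrm{NP}^{\mathrm{PP}}$-complete, but Monte Carlo sampling and an NP oracle suffice if a single extra entry is allowed.

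## 1 Introduction

A data market pays several owners for a result that their data produce together, and the Shapley value [18] is a standard rule for dividing the payment [9]. An owner who receives less than a competitor may want to know which data account for the difference. Si and Pei [19] proposed to answer with a **counterfactual explanation**, a smallest transfer of entries that reverses the ranking of the two owners. They proved that finding one is NP-hard and designed a greedy heuristic. We know of no stronger complexity result for this problem.

Two tasks are intertwined here. One has to choose among exponentially many transfers, and the effect of each transfer is an average over exponentially many coalitions. NP-hardness reflects only the first task. **How hard are the two tasks together, and how much larger must the explanation be before the problem becomes easier?**

As an example, suppose a hospital is paid more than a clinic, and the smallest transfer that reverses this has $k$ records. An auditor might be equally content with $1.99k$ records or with $2k$. We show that the first guarantee is as hard as exact optimization. The second can be met in polynomial time by anyone who can compute Shapley values.

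Table 1 gives the classification. PP is the class of problems that ask whether most assignments satisfy a given condition. The class $\mathrm P^{\mathrm{PP}}$ contains the polynomial hierarchy [21], and $\mathrm{NP}^{\mathrm{PP}}$ is believed to be larger still.

**Table 1.** Finding a reversing transfer within a factor $\rho$ of the smallest, where $n=|A|$.

| Factor | Lower bound (Theorem 1) | Polynomial-time upper bound |
|---|---|---|
| constant, $1\le\rho<2$ | $\mathrm{NP}^{\mathrm{PP}}$-hard | with an $\mathrm{NP}^{\mathrm{PP}}$ oracle (Theorem 1) |
| $2\le\rho<\lfloor n/2\rfloor+1$ | PP-hard | with a PP oracle (Theorem 2) |
| $\lfloor n/2\rfloor+1\le\rho<n$ | NP-hard | randomized, with an NP oracle (Theorem 3) |
| $\rho\ge n$ | none | return $A$ |

The main step is the upper bound at factor $2$. The effects of two transfers may differ by an exponentially small amount, so estimates need not identify the best transfer of a given size. We prove that some *union of two* transfers of that size beats every single one with a wide margin: its expected gain is at least twice its expected loss. Constant-factor approximate counting can recognize such a margin. Exact Shapley values are then needed only to check $n$ candidates.

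Section 2 states the problem and proves the lower bounds. Section 3 gives the matching approximation methods, and Section 4 treats submodular utilities. Section 5 reviews earlier work, Section 6 discusses the scope of the results, and Section 7 concludes.

## 2 Problem Formulation and Complexity

Let $\mathbb D$ be a finite set of data entries and $\mathbb O$ a set of owners, each holding a subset of $\mathbb D$. We use the same symbol for an owner and its dataset. Datasets may overlap or be empty. The worth of a coalition $S\subseteq\mathbb O$ is $U(D_S)$, where $D_S$ is the union of its datasets and $U:2^{\mathbb D}\to\mathbb Z_{\ge0}$ is the **utility function**. As in [19], we assume that $U(\emptyset)=0$ and that $U$ is **monotonic**. The utility is given as a Boolean circuit that outputs its value in binary. After scaling, this covers every utility that can be evaluated in polynomial time with fixed-point output.

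An instance also specifies two owners $A,B$ whose Shapley values satisfy $\psi(A)>\psi(B)$. This inequality and monotonicity are promises, and all our reductions satisfy them. A set $\Delta\subseteq A$ is **reversing** if, after the two datasets are replaced by $A\setminus\Delta$ and $B\cup\Delta$, the second owner has a strictly higher Shapley value than the first. We write

$$\mathrm{OPT}=\min\{|\Delta| : \Delta\subseteq A\text{ is reversing}\},\qquad n=|A|,\qquad m=|\mathbb O|-2 .$$

To achieve **factor** $\rho$ is to output a reversing set of size at most $\rho\cdot\mathrm{OPT}$. Such a task is hard for a complexity class if every language in the class can be decided in polynomial time with one call to any procedure for the task. Randomized algorithms succeed with probability at least $2/3$.

### 2.1 The Differential Shapley Value as an Expectation

Throughout, $\mathbb E$ refers to a random coalition $S\subseteq\mathbb O\setminus\{A,B\}$ drawn as follows. Choose a size uniformly from $\{0,\dots,m\}$, and then a uniform coalition of that size. Thus $S$ has probability $|S|!\,(m-|S|)!/(m+1)!$. Put

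$$V(X)=\mathbb E\,U(D_S\cup X).$$

The following identity is known; see [9, Lemma 1] and [19, Theorem 3].

**Lemma 1 (Differential Shapley Value).** *If the two distinguished owners hold $X$ and $Y$, then the difference of their Shapley values is $V(X)-V(Y)$.*

*Proof.* Subtract the two Shapley formulas. The coalitions containing both owners or neither owner cancel. For $|S|=s$, the term $U(D_S\cup X)-U(D_S\cup Y)$ has coefficient

$$\frac{s!\,(m+1-s)!+(s+1)!\,(m-s)!}{(m+2)!}=\frac{s!\,(m-s)!}{(m+1)!}.\qquad\square$$

Define

$$f_S(\Delta)=U(D_S\cup B\cup\Delta)-U\big(D_S\cup(A\setminus\Delta)\big),$$

$$F(\Delta)=\mathbb E f_S(\Delta)=V(B\cup\Delta)-V(A\setminus\Delta).$$

By Lemma 1, $\Delta$ is reversing if and only if $F(\Delta)>0$. Each $f_S$ is nondecreasing, so supersets of reversing sets are reversing. Also $F(\emptyset)<0$ and $F(A)\ge V(A)-V(B)>0$, so $1\le\mathrm{OPT}\le n$.

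We use the following standard facts.

* **Exact counting.** Suppose $g(z,S)$ is a nonnegative integer computable in polynomial time, where $z$ includes the instance. Then $(m+1)!\,\mathbb E\,g(z,S)$ is a #P function of $z$. Every #P function is computable in polynomial time with a PP oracle. In particular, $V$ and $F$ are computable with such an oracle.
* **Approximate counting** [20, 8]. For every #P function $G$, one can compute $\widehat G$ with $(1-\delta)G\le\widehat G\le(1+\delta)G$ deterministically with a $\Sigma_2^p$ oracle, in time polynomial in the input length and $1/\delta$. A randomized algorithm does the same with an NP oracle and failure probability $\eta$, in time that is also polynomial in $\log(1/\eta)$.
* **Toda's theorem** [21]. The polynomial hierarchy is contained in $\mathrm P^{\mathrm{PP}}$.
* **Complete problems.** Let $\#\chi$ be the number of satisfying assignments of $\chi$, and let $y\in\{0,1\}^r$ and $x\in\{0,1\}^d$ with $r,d\ge1$. MAJSAT asks whether a formula $\varphi(y)$ has $\#\varphi>2^{r-1}$. It is PP-complete [7]. E-MAJSAT asks whether a formula $\varphi(x,y)$ has an $x$ with $\#\varphi(x,\cdot)>2^{r-1}$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [14].

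### 2.2 Encoding Formulas in a Data Coalition

Let $Z=\{1,\dots,r\}\times\{0,1\}$. Give each element of $Z$ to its own owner, so that $m=2r$, and identify $S$ with $D_S\subseteq Z$. For a Boolean function $\chi$ on $\{0,1\}^r$, set $\chi^*(S)=1$ if either

* $|S|>r$, or
* $S=\{(j,y_j):1\le j\le r\}$ for some $y$ with $\chi(y)=1$.

Set $\chi^*(S)=0$ otherwise. Then $\chi^*$ is monotonic, and

$$\mathbb E\,\chi^*(S)=\frac1{2r+1}\left(r+\frac{\#\chi}{\binom{2r}{r}}\right).\tag{1}$$

Let $\theta(y)=y_1$, so that $\#\theta=2^{r-1}$.

Now let $B=\emptyset$ and let $A$ consist of $n$ new entries. Fix $a\in A$ and an integer $L$ with $1\le L\le n/2$, and put

$$\mathcal X=\{X\subseteq A: a\in X,\ |X|\le L\}.$$

A **labelling** assigns to each $X\in\mathcal X$ a label $\lambda_X$, which is either a Boolean function on $\{0,1\}^r$ or a blank $\bot$. We require that $\lambda_{X'}=\lambda_X$ whenever $X\subseteq X'$ are in $\mathcal X$ and $\lambda_X\ne\bot$. With the convention $\bot^*\equiv0$, define for $S\subseteq Z$ and $X\subseteq A$

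$$U(S\cup X)=\begin{cases}1& a\in X,\ |X|>L,\\ \lambda_X^*(S)& a\in X,\ |X|\le L,\\ \theta^*(S)& a\notin X,\ |X|\ge n-L,\\ 0& a\notin X,\ |X|<n-L.\end{cases}\tag{2}$$

**Lemma 2 (Encoding).** *The utility (2) is monotonic, $U(\emptyset)=0$, and $\psi(A)>\psi(B)$. Moreover:*

1. *A set $\Delta\in\mathcal X$ is reversing if and only if $\lambda_\Delta\ne\bot$ and $\#\lambda_\Delta>2^{r-1}$.*
2. *No set $\Delta$ with $a\notin\Delta$ and $|\Delta|<n-L$ is reversing.*

*Proof.* Each case of (2) is monotonic in $S$. Suppose $U(S\cup X)=1$, and add an entry to $X$. The first case persists. In the second case, either the label is kept or we reach the first case. In the third case, adding $a$ leads to the first case because $n-L\ge L$, and adding any other entry stays in the third case. So $U$ is monotonic. Clearly $U(\emptyset)=0$ and $V(A)=1>0=V(B)$.

For $\Delta\in\mathcal X$, the complement $A\setminus\Delta$ falls in the third case. Hence $F(\Delta)=\mathbb E\lambda_\Delta^*-\mathbb E\theta^*$, and (1) gives the first claim. A set as in the second claim has $V(\Delta)=0$, so $F(\Delta)\le0$. $\square$

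### 2.3 Completeness and Lower Bounds

**Theorem 1 (Complexity).** *Deciding whether $\mathrm{OPT}\le k$ is $\mathrm{NP}^{\mathrm{PP}}$-complete, and a smallest reversing set can be found in polynomial time with an $\mathrm{NP}^{\mathrm{PP}}$ oracle. Furthermore:*

*(a) Every constant factor $1\le\rho<2$ is $\mathrm{NP}^{\mathrm{PP}}$-hard. So is finding a reversing set of size at most $2\,\mathrm{OPT}-\mathrm{OPT}^{\varepsilon}$, for every fixed $0<\varepsilon\le1$.*

*(b) For every $n\ge2$, every factor $1\le\rho<\lfloor n/2\rfloor+1$ is PP-hard on instances with $|A|=n$.*

*(c) For every $n\ge2$, every factor $1\le\rho<n$ is NP-hard on instances with $|A|=n$.*

*All lower bounds hold when $U$ takes values in $\{0,1\}$, the datasets are pairwise disjoint, $B$ is empty, and every owner other than $A$ and $B$ holds one entry.*

*Proof.* For membership, guess $\Delta$ and compute $F(\Delta)$ with a PP oracle. The same works when some entries are prescribed to lie inside or outside $\Delta$, so prefix search finds a smallest reversing set.

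(a) Let $\varphi(x,y)$ be an instance of E-MAJSAT, and take a prime $p\ge\max\{5,d\}$. Set

$$A=\mathbb F_p^2\cup\{a\},\qquad K=p+1,\qquad L=2K-d-1 .$$

Then $K\le L\le2p$ and $n=p^2+1>2L$. For $x\in\{0,1\}^d$, let $\Gamma_x\subseteq\mathbb F_p^2$ be the graph of the polynomial $t\mapsto\sum_{i=1}^d x_it^{i-1}$. It has $p$ points.

A set $X\in\mathcal X$ has at most $2p-d$ points in $\mathbb F_p^2$. Suppose it contains some $\Gamma_x$. Then it meets all $p$ vertical lines. If it meets $s$ of them exactly once, then $s+2(p-s)\le2p-d$, so $s\ge d$. These $s$ points lie on every graph contained in $X$, and any $d$ of them determine $x$ by interpolation.

Thus each $X\in\mathcal X$ contains at most one $\Gamma_x$. By interpolating and checking the result, we can find this graph or rule it out in polynomial time. Put $\lambda_X=\varphi(x,\cdot)$ if $\Gamma_x\subseteq X$, and $\lambda_X=\bot$ if there is no such $x$. Uniqueness makes this a labelling. A circuit for (2) can be built in time polynomial in $p$ and $|\varphi|$.

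Since $L<n-L$, Lemma 2 describes all reversing sets of size at most $L$. They are the members of $\mathcal X$ that contain some $\Gamma_x$ with $\#\varphi(x,\cdot)>2^{r-1}$. Therefore

$$\mathrm{OPT}=K\ \text{ on yes-instances},\qquad \mathrm{OPT}\ge2K-d>K\ \text{ on no-instances}.\tag{3}$$

This proves that the decision problem is hard under many-one reductions. By Bertrand's postulate, we can choose a polynomially bounded $p$ with $(2-\rho)p>d$, or with $p^\varepsilon>d$. Then $\rho K<2K-d$, or $2K-K^\varepsilon<2K-d$, respectively. In either case the size of the output separates the two cases of (3).

(b) Let $\varphi(y)$ be an instance of MAJSAT. Use (2) with $L=\lfloor n/2\rfloor$ and $\lambda_X=\varphi$ for all $X\in\mathcal X$. Let $\Delta$ be the output. We show that $\Delta\in\mathcal X$ if and only if $\varphi$ is a yes-instance.

On a no-instance, no member of $\mathcal X$ is reversing. On a yes-instance, every member is reversing, including $\{a\}$. Then $\mathrm{OPT}=1$, so $|\Delta|\le L$. Suppose $a\notin\Delta$. Lemma 2 forces $|\Delta|\ge n-L$, so $A\setminus\Delta$ lies in $\mathcal X$ and is also reversing. This is impossible, because $F(A\setminus\Delta)=-F(\Delta)$ when $B=\emptyset$. Hence $\Delta\in\mathcal X$.

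(c) Let $\varphi(y)$ be an instance of SAT, and let $\mathbf 0$ be the constant false function. Keep the same owners and define

$$U(S\cup X)=\begin{cases}\varphi^*(S)&a\in X,\\ \mathbf 0^*(S)&a\notin X,\ X\ne\emptyset,\\ 0&X=\emptyset.\end{cases}$$

This utility is monotonic because $\mathbf 0^*\le\varphi^*$, and $V(A)>0=V(B)$. If $\varphi$ is satisfiable, then $\{a\}$ is reversing by (1), and the output has fewer than $n$ entries. Otherwise $V$ is constant on the nonempty subsets of $A$, and $A$ is the only reversing set. $\square$

## 3 Approximation Methods

We now show that the bounds $2$ and $\lfloor n/2\rfloor+1$ in Theorem 1 are the exact points where the complexity drops. Approximate counting does not apply to $F$ directly, since $F$ is a sum of terms of both signs. Both methods work with nonnegative sums whose estimates are enough to select a good transfer.

### 3.1 The Union of Two Transfers

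For $X,Y\subseteq A$, define the **gain** of $X$ over $Y$ by

$$G(X,Y)=\mathbb E\max\{f_S(X)-f_S(Y),\,0\}.$$

Then $(m+1)!\,G$ is a #P function, and

$$F(X)-F(Y)=G(X,Y)-G(Y,X).\tag{4}$$

A best transfer $X$ in a family satisfies $G(X,T)\ge G(T,X)$ for every $T$ in the family, but the two sides may be almost equal. Adding a second transfer creates a margin against all $T$ at once.

**Lemma 3 (Two-to-One Margin).** *Every nonempty family $\mathcal F$ of subsets of $A$ has members $X,Y$ such that $W=X\cup Y$ satisfies*

$$G(W,T)\ge2\,G(T,W)\qquad\text{for all }T\in\mathcal F.$$

*Proof.* Choose $X\in\mathcal F$ maximizing $F(X)$. Then choose $Y\in\mathcal F$ maximizing $F(X\cup Y)$. For every $T\in\mathcal F$,

$$\begin{aligned}
G(W,T)-G(T,W)&=F(W)-F(T)&&\text{by (4)}\\
&\ge F(X\cup T)-F(T)&&\text{by the choice of }Y\\
&\ge G(X,T)&&\text{as }f_S(X\cup T)\ge\max\{f_S(X),f_S(T)\}\\
&\ge G(T,X)&&\text{by (4) and the choice of }X\\
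&\ge G(T,W)&&\text{as }f_S(W)\ge f_S(X).\qquad\square
\end{aligned}$$

The proof uses exact maximizers only to show that a suitable pair exists. An algorithm may accept any pair for which it can verify a margin.

### 3.2 Achieving Factor Two

Fix a deterministic approximate counting algorithm with $\delta=1/7$. It defines a function $\widehat G$, computable in polynomial time with a $\Sigma_2^p$ oracle, such that $\frac67G\le\widehat G\le\frac87G$. Call a pair $X,Y\in\mathcal F$ **certified** if $W=X\cup Y$ satisfies

$$3\,\widehat G(W,T)\ge4\,\widehat G(T,W)\qquad\text{for all }T\in\mathcal F.\tag{5}$$

> **Algorithm 1: The Certified-Union Algorithm**
>
> **Input:** an instance. The integer $c\ge0$ is a fixed parameter.
>
> **Output:** a reversing set.
>
> For $k=1,\dots,n$, and for each $C\subseteq A$ with $|C|=\min\{c,k\}$:
> 1. Let $\mathcal F=\{T: C\subseteq T\subseteq A,\ |T|=k\}$.
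> 2. Find a certified pair $X,Y\in\mathcal F$.
> 3. Compute $F(X\cup Y)$ exactly. If it is positive, return $X\cup Y$.

**Theorem 2 (Factor Two).** *For every fixed integer $c\ge0$, Algorithm 1 runs in deterministic polynomial time with a PP oracle. It returns a reversing set of size at most $\max\{\mathrm{OPT},\,2\,\mathrm{OPT}-c\}$. In particular, it achieves factor $2$.*

*Proof.* A certified pair always exists, because the pair from Lemma 3 satisfies

$$3\widehat G(W,T)\ge\tfrac{18}{7}G(W,T)\ge\tfrac{36}{7}G(T,W)\ge4\widehat G(T,W).$$

Conversely, every certified pair satisfies

$$\tfrac{24}{7}G(W,T)\ge3\widehat G(W,T)\ge4\widehat G(T,W)\ge\tfrac{24}{7}G(T,W).$$

By (4), this gives $F(W)\ge F(T)$ for all $T\in\mathcal F$.

When $k=\mathrm{OPT}$ and $C$ lies in a smallest reversing set, $\mathcal F$ contains a reversing set, so Step 3 succeeds. The algorithm therefore stops at some $k\le\mathrm{OPT}$. Its output is reversing by Step 3. Since $C\subseteq X\cap Y$, the output has size at most $2k-\min\{c,k\}=\max\{k,2k-c\}$.

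There are $O(n^{c+1})$ iterations. For Step 2, consider the question whether some certified pair has a binary description with a given prefix. By (5), it has the form $\exists(X,Y)\,\forall T$, followed by a predicate in $\mathrm P^{\Sigma_2^p}$. It therefore lies in $\Sigma_4^p$, which is contained in $\mathrm P^{\mathrm{PP}}$ by Toda's theorem. Asking $O(n)$ such questions finds a certified pair. Step 3 is exact counting. $\square$

For $c=0$, the algorithm makes at most $n$ exact comparisons of Shapley values. All its other queries are to the polynomial hierarchy. Theorem 1(a) also limits the additive saving: any constant $c$ can be saved, but $\mathrm{OPT}^{\varepsilon}$ cannot unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$.

### 3.3 Transferring More Than Half of the Data

Once more than half of $A$ may be moved, exact counting is unnecessary. For $n/2<k\le n$, define a **$k$-witness** to be a triple $(Y,X,S)$, with $S\subseteq\mathbb O\setminus\{A,B\}$, such that

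$$Y\subseteq X\subseteq A,\qquad|X|=k,\qquad|Y|=n-k,\qquad U(D_S\cup B\cup X)>U(D_S\cup Y).$$

A witness involves one coalition and can be checked in polynomial time.

**Lemma 4 (Rotation).** *Let $n/2<k\le n$. A reversing set of size $k$ exists if and only if a $k$-witness exists. Given a $k$-witness, such a set can be found in randomized polynomial time with an NP oracle.*

*Proof.* Take any ordering $a_0,\dots,a_{n-1}$ of $A$, with indices modulo $n$. Let $X_j$ consist of the $k$ consecutive entries starting at $a_j$, and let $Y_j$ consist of the $n-k$ consecutive entries starting at $a_j$. Then $A\setminus X_j=Y_{j+k}$. Since $n-k\le k-1$, both $Y_j$ and $Y_{j+1}$ are contained in $X_j$. Hence

$$\alpha_j=V(B\cup X_j)-V(Y_j),\qquad\beta_j=V(B\cup X_j)-V(Y_{j+1})$$

are expectations of nonnegative integers computable in polynomial time. Telescoping $\beta_j-\alpha_j=V(Y_j)-V(Y_{j+1})$ gives

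$$F(X_i)=\sum_{j=i}^{i+k-1}\beta_j-\sum_{j=i+1}^{i+k-1}\alpha_j.\tag{6}$$

Summing the definitions around the cycle gives

$$\sum_{j=0}^{n-1}\alpha_j=\sum_{j=0}^{n-1}\beta_j=\sum_{j=0}^{n-1}F(X_j)=:\sigma.\tag{7}$$

Suppose a reversing set of size $k$ exists, and order $A$ so that this set is $X_0$. By (6), some $\beta_j$ is positive. Then $(Y_{j+1},X_j,S)$ is a $k$-witness for some $S$.

Conversely, given a $k$-witness $(Y,X,S)$, order $A$ so that $Y_0=Y$ and $X_0=X$. Every coalition has positive probability, so $\sigma\ge\alpha_0>0$. By (7), some $X_i$ has $F(X_i)\ge\sigma/n$ and is reversing.

To find a reversing set, estimate all $\alpha_j$ and $\beta_j$ by randomized approximate counting, with $\delta=1/(5n)$ and $\eta=1/(6n)$. All $2n$ estimates are accurate with probability at least $2/3$. Substitute them into (6). Each $\alpha_j$ and each $\beta_j$ occurs there at most once, so by (7) the error in each $F(X_i)$ is at most $2\delta\sigma$. The set $X_i$ with the largest estimate then satisfies

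$$F(X_i)\ge\frac{\sigma}{n}-4\delta\sigma=\frac{\sigma}{5n}>0.\qquad\square$$

**Theorem 3 (Half of the Data).** *Let $h=\lfloor n/2\rfloor+1$. A reversing set of size $\max\{h,\mathrm{OPT}\}$ can be found in randomized polynomial time with an NP oracle. This achieves factor $h$.*

*Proof.* Use the oracle to find the least $k\ge h$ that has a $k$-witness, together with a witness. A reversing set of size $k\le n$ exists exactly when $k\ge\mathrm{OPT}$. By Lemma 4, the value found is $k=\max\{h,\mathrm{OPT}\}\le h\cdot\mathrm{OPT}$. The same lemma produces the set. $\square$

Theorems 1–3 prove the first three rows of Table 1. The last row holds because $A$ is reversing and $\mathrm{OPT}\ge1$.

## 4 Submodular Utilities

Data often have diminishing returns. The utility is **submodular** if

$$U(D\cup\{e\})-U(D)\ge U(D'\cup\{e\})-U(D')\qquad\text{whenever }D\subseteq D'\text{ and }e\notin D'.$$

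This assumption does not help with the exact problem. However, it removes the need for counting as soon as one extra entry is allowed.

**Theorem 4 (One Extra Entry).** *For monotonic submodular utilities, the following hold.*

*(a) Deciding whether $\mathrm{OPT}\le k$ is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

*(b) A reversing set of size at most $\mathrm{OPT}+1$ can be found in randomized polynomial time with an NP oracle, using $O(n^3(m+1))$ sampled coalitions.*

*(c) Every constant factor is NP-hard, even with two owners. In particular, the task in (b) is NP-hard.*

*Proof.* (a) Membership follows from Theorem 1. For hardness, start with the instance in the proof of Theorem 1(a), and denote its functions by $U_0$ and $F_0$. Give $B$ a set of $n-2K$ new entries, which $U_0$ ignores. Let $N$ be the total number of entries, and put

$$U(D)=U_0(D)+q(|D|),\qquad q(j)=j(2N-j).$$

For $j<N$, the increment $q(j+1)-q(j)=2N-2j-1$ is at least $1$, and it falls by $2$ at each step. The increments of $U_0$ lie in $\{0,1\}$. So $U$ is monotonic and submodular.

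Let $Q(j)=\mathbb E\,q(|S|+j)$ for $0\le j\le|A\cup B|$. Its increments are at least $1$. Since the datasets are disjoint,

$$F(\Delta)=F_0(\Delta)+Q(n-2K+|\Delta|)-Q(n-|\Delta|).$$

If $|\Delta|<K$, then $F(\Delta)\le1-2<0$. In particular, $\psi(A)>\psi(B)$. If $|\Delta|=K$, then $F(\Delta)=F_0(\Delta)$. By (3), $\mathrm{OPT}\le K$ holds exactly on the yes-instances of E-MAJSAT.

(b) For $X\subseteq A\cup B$, define the **shortfall**

$$R(X)=\mathbb E\,R_S(X),\qquad R_S(X)=U(D_S\cup A\cup B)-U(D_S\cup X).$$

A set $\Delta$ is reversing if and only if $R(B\cup\Delta)<R(A\setminus\Delta)$. Monotonicity and submodularity give $0\le R_S(X)\le R_\emptyset(X)$. The empty coalition has probability $1/(m+1)$, so

$$0\le R_S(X)\le(m+1)R(X).$$

Set $\delta=1/(4n)$ and draw $t=48n^2(n+3)(m+1)$ independent coalitions. Let $\widehat R(X)$ be the sample mean of $R_S(X)$. If $R(X)=0$, this estimate is exact. Otherwise the Chernoff bound gives

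$$\Pr\big[\,|\widehat R(X)-R(X)|>\delta R(X)\,\big]\le2\exp\left(-\frac{\delta^2t}{3(m+1)}\right)=2e^{-(n+3)}.$$

There are at most $2^{n+1}$ sets of the form $B\cup\Delta$ or $A\setminus\Delta$. With probability at least $3/4$, all their estimates have relative error at most $\delta$. Assume this event.

Once the sample is fixed, the test

$$(1+\delta)\,\widehat R(B\cup\Delta)<(1-\delta)\,\widehat R(A\setminus\Delta)\tag{8}$$

takes polynomial time. Use the NP oracle to find a smallest $\Delta$ that passes it. Every such set satisfies $(1-\delta^2)R(B\cup\Delta)<(1-\delta^2)R(A\setminus\Delta)$, so it is reversing.

It remains to show that some set of size at most $\mathrm{OPT}+1$ passes. Let $\Delta^*$ be a smallest reversing set. Since $V$ is submodular,

$$R(B\cup\Delta^*)\le\sum_{e\in A}\big(V(B\cup\Delta^*\cup\{e\})-V(B\cup\Delta^*)\big).$$

Thus some $\Delta=\Delta^*\cup\{e\}$ has $R(B\cup\Delta)\le(1-1/n)R(B\cup\Delta^*)$. We also have

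$$R(B\cup\Delta^*)<R(A\setminus\Delta^*)\le R(A\setminus\Delta),\qquad 1-\frac1n\le(1-2\delta)^2\le\left(\frac{1-\delta}{1+\delta}\right)^2.$$

Combining these inequalities,

$$\begin{aligned}(1+\delta)\widehat R(B\cup\Delta)&\le(1+\delta)^2\left(1-\tfrac1n\right)R(B\cup\Delta^*)\\&\le(1-\delta)^2R(B\cup\Delta^*)\\&<(1-\delta)^2R(A\setminus\Delta)\le(1-\delta)\widehat R(A\setminus\Delta).\end{aligned}$$

So $\Delta$ passes (8).

(c) Set cover is NP-hard to approximate within any constant factor (see [5]). Take an instance with $s$ sets that cover a universe $\Omega$, where $|\Omega|\ge2$. Let $A$ hold $s$ copies of each set, as distinct entries. Let $B$ hold one entry that covers a single new point. There are no other owners. Let $U(D)$ be the number of points covered by $D$. This utility is monotonic and submodular, $V=U$, and $U(A)=|\Omega|>1=U(B)$.

Every $\Delta$ that covers $\Omega$ is reversing, since $U(B\cup\Delta)=|\Omega|+1$. A reversing set with fewer than $s$ entries leaves a copy of each set in $A$, so it must cover $\Omega$. A reversing set with at least $s$ entries can be replaced by one copy of each set. Hence $\mathrm{OPT}$ is the minimum size of a cover, and every reversing set yields a cover that is no larger. The last assertion follows from $\mathrm{OPT}+1\le2\,\mathrm{OPT}$. $\square$

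## 5 Related Work

The closest work is that of Si and Pei [19], who introduced the problem. Their Theorem 1 gives NP-hardness through a reduction from set cover with two owners, and Theorem 4(c) follows that plan with a different utility. Their reduction uses a utility that decreases on supersets of a cover, whereas all utilities here are monotonic. With two owners the decision problem lies in NP, so the higher classes in Table 1 come from the presence of other owners.

In weighted voting games, computing the Shapley value is #P-hard [3], and comparing a player's values in two games is PP-complete [6]. Rey and Rothe [17] proved PP-hardness for merging and splitting players. Kaczmarek and Rothe proved $\mathrm{NP}^{\mathrm{PP}}$-completeness for changing a power index by adding players [10] and, for the Banzhaf index, for several problems of deleting players [11]. These results concern exact decisions under other operations.

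For explanations of classifiers, Wäldchen et al. [23] showed that deciding the existence of a small set of probabilistically sufficient features is $\mathrm{NP}^{\mathrm{PP}}$-complete, and that approximating the minimum size is NP-hard. Artelt, Olsen and Tierney [1] study the hardness of counterfactual explanations of predictions.

Several of our tools are borrowed. Making a function monotonic by placing it on one slice of the cube is standard [2], and pairs of players represent literals in [10]. Umans [22] used codes to create approximation gaps above NP. Graphs of polynomials as sets with small intersections appear in [16]. Approximating a problem with a weaker oracle than its exact version needs has precedents for $\Sigma_2^p$ problems [4]. The averaging in Lemma 4 is in the spirit of Katona's circle method [12]. The sampling bound in Theorem 4(b) adapts the argument of Liben-Nowell et al. [13] for supermodular games, and the choice of the extra entry is the greedy step of [15]. We are not aware of an earlier version of Lemma 3 or of the two thresholds.

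## 6 Limitations and Extensions

Our algorithms use oracles and serve to locate the complexity of the problem. We make no claim about their practical speed. The separation between the rows of Table 1 is conditional. The threshold at $2$ is a real change in complexity unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$. The threshold at $\lfloor n/2\rfloor+1$ is one unless $\mathrm{PP}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which would collapse the polynomial hierarchy. The lower bounds concern utilities given by circuits, and a particular learning method may be easier.

Lemma 3 and Theorem 2 use only that each $f_S$ is nondecreasing and computable in polynomial time. They therefore also apply to the variant suggested in [19], in which entries are deleted from $A$ and not given to $B$. In that variant $f_S(\Delta)=U(D_S\cup B)-U(D_S\cup(A\setminus\Delta))$, and Algorithm 1 achieves factor $2$ whenever a solution exists.

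## 7 Conclusion

Counterfactual explanation of the Shapley value is $\mathrm{NP}^{\mathrm{PP}}$-complete. As the permitted factor grows, the complexity falls to PP at exactly $2$ and, with randomization, to NP at exactly $\lfloor n/2\rfloor+1$. The problem becomes trivial at factor $n$. Under diminishing returns, one extra entry already brings it down to NP in the same randomized sense. A natural next question is which of these thresholds persist for specific learners, such as nearest neighbors or linear regression.
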